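# Koopman Generator Learning from Non-Exiting Sample Paths: Minimax Rates and the Cost of Discarding Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolvent-type methods learn the Koopman generator of a stochastic differential equation from paths stopped at the boundary of a region, and it has been argued that the exiting paths cannot be discarded. We determine what discarding them costs. We work in the unit ball of $\mathbb R^d$, $d\ge2$, with a known, smooth, nondegenerate diffusion matrix, uniform initial states, and continuous observation up to a horizon $T\ge1$. The drift lies in an arbitrary Hölder ball of noninteger order $s>1$. The minimax uniform error for the drift is of order $(\log n/n)^{s/(2s+d+3)}$ from $n$ non-exiting paths, against $(\log n/n)^{s/(2s+d+1)}$ from $n$ stopped paths, for every $T$. On the concentric ball of radius $1/2$, non-exiting paths give the rate $(nT)^{-s/(2s+d)}+n^{-1/2}$, up to logarithmic factors. We also find the rate at all intermediate distances from the boundary, again up to logarithms. From such paths, the leading Dirichlet eigenvalue cannot be estimated faster than $n^{-1/2}$, however long they are.

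## I. INTRODUCTION

Trajectories of a stochastic system are usually recorded in a bounded region, and noise eventually drives them out of it. A data set consisting of complete records is then a biased sample of the dynamics. This matters for system identification and spectral analysis, whose common target is the Koopman generator [1], [2].

Zhou, Meng and Liu [3] extended the resolvent-type generator approximation of [4] to stochastic differential equations (SDEs) by stopping each path at its first exit. In [3, Section III-B] they consider using only the non-exiting paths. They argue that this is generally infeasible, even when exits are rare, and suggest an exception for stable systems. Their argument concerns one approximation formula. It leaves open whether a better method could do without the exiting paths.

We answer this question for all estimators, in the setting of the abstract. Non-exiting paths do suffice to recover the generator. However, its uniform error is larger by a power of the sample size, in every Hölder neighbourhood of every drift, stable or not. Longer paths do not reduce this error. In the interior they help only until $T$ reaches about $n^{d/(2s)}$.

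The mechanism is Doob's transform. It is classical that transforms by eigenfunctions preserve bridges [5], [6], and that conditioning on survival changes the drift [7]. Explicit scalar drifts with the same conditioned process appear in [8]. Inference under such conditioning has been studied for parametric scalar diffusions [9] and birth–death processes [10]. The closest nonparametric results that we know treat other data: Huang [11] gives minimax rates for censored paths, where no path is removed, and Nickl and Seizilles [12] recover a diffusivity from killing positions. We know of no earlier nonparametric minimax rate for paths conditioned to stay in a domain. We construct Doob transforms concentrated near a boundary point, and an estimator whose error matches the resulting lower bounds.

Section II gives the setting and the results. Section III proves the lower bounds. Section IV describes the estimator, which is analysed in the Appendix. Section V contains two explicit examples.

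**Notation.** $D$ is the open unit ball, $\delta(x)=1-|x|$, and $D_\rho=\{x:\delta(x)\ge\rho\}$. The ball with centre $x$ and radius $h$ is $B(x,h)$. Hölder norms are taken on $\overline D$. KL denotes Kullback–Leibler divergence and osc denotes oscillation. The constants $c,C,n_0$ and those implied by $\lesssim$ and $\asymp$ depend only on the quantities $d,s,a,f_0,M$ introduced below. In particular, they do not depend on $T$. Further dependence is shown by a subscript.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. The Killed Koopman Semigroup and Non-Exiting Paths

Let $d\ge2$ and consider
$$dX_t=f(X_t)\,dt+b(X_t)\,dW_t,\qquad \mathcal L_f=\tfrac12\,a:\nabla^2+f\cdot\nabla .$$
The matrix $a=bb^\top$ is known, smooth and positive definite on $\overline D$, and we take $b=a^{1/2}$. Fix a noninteger $s>1$, a drift $f_0\in C^s$ and $M>0$. The unknown drift belongs to
$$\mathcal F=\{f:\|f-f_0\|_{C^s}\le M\}.$$

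Let $\tau$ be the exit time from $D$. The killed Koopman operator $\mathcal K_t\varphi(x)=\mathbf E^x[\varphi(X_t);\tau>t]$ has a kernel $p_t(x,y)$. Its generator is $\mathcal L_f$ with Dirichlet conditions. We write $-\lambda_f$ for the principal eigenvalue, and $\phi>0$ for its eigenfunction. Put
$$u_f(t,\cdot)=\mathcal K_t1,\qquad \ell_f=\log u_f,\qquad \beta_f=f+a\nabla\ell_f .$$

**Definition II.1.** Let $X_0$ be uniform on $D$. The *stopped law* $\mathbf P_f$ is the law of $(X_{t\wedge\tau})_{t\le T}$. The *non-exiting law* is $\mathbf Q_f=\mathbf P_f(\,\cdot\mid\tau>T)$. □

Under $\mathbf Q_f$, the process is Markov. Its transition density from $(t',x)$ to $(t,y)$ is $p_{t-t'}(x,y)u_f(T-t,y)/u_f(T-t',x)$. By Girsanov's theorem,
$$dX_t=\beta_f(T-t,X_t)\,dt+b(X_t)\,dW_t \tag{1}$$
for a new Wiener process, again denoted by $W$.

We use the Dirichlet heat kernel bounds for smooth elliptic operators with bounded drift [13]. With $\vartheta_t(x)=\min\{1,\delta(x)/\sqrt{t\wedge1}\}$, they state that for $0<t\le1$ and $f\in\mathcal F$,
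$$t^{-d/2}e^{-C|x-y|^2/t}\lesssim\frac{p_t(x,y)}{\vartheta_t(x)\vartheta_t(y)}\lesssim t^{-d/2}e^{-c|x-y|^2/t}. \tag{2}$$
We also use standard Schauder and $W^{2,p}$ estimates [14], [15]. In particular, if $(\partial_t-\mathcal L_f)U=F$ on $(t-R^2,t]\times B(x,R)$ and $B(x,R)\subset D$, then
$$|\nabla U(t,x)|\lesssim R^{-1}\sup|U|+R\sup|F|, \tag{3}$$
with suprema over this cylinder. A solution with zero initial values is extended by zero to negative times.

**Lemma II.2.** *The following hold uniformly in $f\in\mathcal F$ and $T\ge1$.*

*(a) We have $\lambda_f\asymp1$, and $p_t(x,y)\asymp e^{-\lambda_ft}\delta(x)\delta(y)$ for $t\ge1/4$. For all $t>0$, both $u_f(t,x)$ and $\int p_t(y,x)\,dy$ are $\asymp e^{-\lambda_ft}\vartheta_t(x)$.*

*(b) We have $|\nabla\ell_f|\lesssim1/\delta$. Where $t\le\delta^2$, we have $|\nabla\ell_f|\lesssim\delta^{-1}e^{-c\delta^2/t}$.*

*(c) Under $\mathbf Q_f$, the density of $(X_0,X_T)$ is $\asymp\delta(x)\delta(y)$. Given the path up to a time $t'\le t-1/4$, the density of $X_t$ is $\asymp\delta\,\vartheta_{T-t}\ge\delta^2$. The expected occupation density on $[0,T]$ is $\lesssim T\delta^2$.*

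*Proof.* (a) By (2), $e^{-\lambda_f}\phi=\mathcal K_1\phi\asymp\delta\int\delta\phi$. Hence $\lambda_f\lesssim1$, and we can normalise $\phi\asymp\delta$. An exponential barrier bounds the mean exit time, so $\lambda_f\gtrsim1$. For $t\le1$ the claims follow from (2). For $t>1$, use $p_t(\cdot,y)=\mathcal K_{t-1}p_1(\cdot,y)\asymp\delta(y)\mathcal K_{t-1}\phi$.

(b) Apply (3) with $R=\delta(x)/2$. If $t>\delta(x)^2$, take $U=u_f$, which by (a) is comparable to $u_f(t,x)$ on the cylinder. Otherwise $u_f(t,x)\asymp1$, and we take $U=1-u_f$. On the cylinder this is $\lesssim e^{-c\delta(x)^2/t}$, by the exponential martingale inequality.

(c) The first two claims follow from (a) and the transition density. By (a), the density of $X_t$ is $\asymp\vartheta_t\vartheta_{T-t}$. Its integral over $[0,T]$ is $\lesssim T\delta^2$. ∎

### B. Problem Formulation

We observe $n$ independent paths with law $\mathbf Q_f$. Since $a$ is known, learning the generator means learning $f$. Define
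$$\mathcal R_\rho(n,T)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\sup_{D_\rho}|\hat f-f|,$$
where the infimum is over all estimators. Let $\mathcal R^{\rm stop}(n,T)$ be the same quantity, with $\rho=0$, for $n$ paths with law $\mathbf P_f$.

**Theorem II.3.** *For all $n\ge n_0$ and $T\ge1$,*
$$\mathcal R_0(n,T)\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d+3}},\qquad \mathcal R^{\rm stop}(n,T)\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d+1}}.$$

**Theorem II.4.** *Let $n\ge n_0$, $T\ge1$ and $0\le\rho\le1/2$. Put $\bar\rho=\max\{\rho,n^{-1/(2s+d+3)}\}$ and*
$$r_\rho(n,T)=(nT\bar\rho^{\,2})^{-\frac{s}{2s+d}}+(n\bar\rho^{\,d+3})^{-\frac12}.$$
*Then $r_\rho(n,T)\lesssim\mathcal R_\rho(n,T)\lesssim(\log n)^{3/2}\,r_\rho(n,T)$.*

**Theorem II.5.** *For all $n\ge1$ and $T\ge1$, every estimator $\hat\lambda$ based on $n$ non-exiting paths satisfies $\sup_{f\in\mathcal F}\mathbf E|\hat\lambda-\lambda_f|\gtrsim n^{-1/2}$. If $n\ge n_0$ and $T\ge n^{d/(2s)}$, this bound is attained up to a factor $C(\log n)^{3/2}$.*

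**Remark II.6.** For fixed $T$, a fixed positive proportion of paths survives, so Theorem II.3 compares experiments of the same size up to a constant. The lower bounds apply to snapshots at any sampling rate, because snapshots are functions of the paths. We remove exiting paths entirely. The filtered resolvent displayed in [3] conditions at time $t$ only on $\{\tau>t\}$. Read literally, it still uses the initial pieces of exiting paths and belongs to the stopped experiment. □

## III. LOWER BOUNDS VIA DOOB TRANSFORMS

We use two testing bounds [16, Theorems 2.2 and 2.5]. The minimax risk is $\gtrsim\Delta$ in either of the following cases.

1. Two parameters are $\Delta$ apart, and the laws of the data have KL divergence or squared Hellinger distance at most $1/4$.
2. Parameters $f_0,\dots,f_m$, $m\ge2$, are pairwise $\Delta$ apart, and each law has KL divergence at most $(\log m)/10$ from the law under $f_0$.

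Throughout this section, $\alpha>0$ is a sufficiently small constant. Implied constants in upper estimates do not depend on it.

### A. Changes of Drift Seen Only at the End Points

The identity in the next statement is the classical one of [5], [6]. We need its consequence that the divergence is bounded uniformly in $T$.

**Proposition III.1.** *Let $H\in C^{s+1}$ be positive on $\overline D$, with $\mathcal L_{f_0}H=\varepsilon H$ for a constant $\varepsilon$. Put $f=f_0+a\nabla\log H$. Then $d\mathbf Q_f/d\mathbf Q_{f_0}$ is proportional to $H(X_T)/H(X_0)$. The Dirichlet spectrum of $\mathcal L_f$ is that of $\mathcal L_{f_0}$ shifted by $-\varepsilon$. If $1/2\le H\le2$, then*
$$\mathrm{KL}(\mathbf Q_f\|\mathbf Q_{f_0})\lesssim\int_D\delta\,(H-1)^2. \tag{4}$$

*Proof.* Put $Y=H(X_T)/H(X_0)$. By Itô's formula, the Girsanov density $d\mathbf P_f/d\mathbf P_{f_0}$ equals $e^{-\varepsilon T}Y$ on $\{\tau>T\}$. This gives the first claim. The second follows from $\mathcal L_f=H^{-1}(\mathcal L_{f_0}-\varepsilon)H$. Finally, KL is at most the $\chi^2$ divergence, which under $\mathbf Q_{f_0}$ equals
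$$\frac{\operatorname{Var}Y}{(\mathbf EY)^2}\lesssim\mathbf E(Y-1)^2\lesssim\mathbf E(H(X_T)-1)^2+\mathbf E(H(X_0)-1)^2 .$$
Lemma II.2(c) gives (4). ∎

*Proof of the lower bound in Theorem II.5.* Take $\varepsilon=\alpha n^{-1/2}$ and solve $\mathcal L_{f_0}H=\varepsilon H$ with $H=1$ on $\partial D$. Since $(\mathcal L_{f_0}-\varepsilon)(H-1)=\varepsilon$, Schauder estimates give $\|H-1\|_{C^{s+1}}\lesssim\varepsilon$. Thus $f\in\mathcal F$ and $n\,\mathrm{KL}\lesssim\alpha^2$, while $\lambda_f=\lambda_{f_0}+\varepsilon$. Apply the first testing bound. ∎

For this $H$, integrate $\mathcal L_{f_0}H\ge\varepsilon/2$ by parts over $D_{1/2}$. This gives $\sup_{D_{1/2}}|\nabla H|\gtrsim\varepsilon$, so the same pair proves
$$\mathcal R_\rho(n,T)\gtrsim n^{-1/2}\qquad(\rho\le1/2). \tag{5}$$

### B. Harmonic Functions Concentrated at the Boundary

The drift changes by the gradient of $H$, whereas (4) involves only $H$ itself, with a weight that vanishes on $\partial D$. We now exploit both facts.

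**Proposition III.2.** *There is $h_0>0$ with the following property. For $0<h\le h_0$ and $\xi\in\partial D$, there is a solution of $\mathcal L_{f_0}V_\xi=0$ such that*
$$\|V_\xi\|_{C^{s+1}}\lesssim h^{-s},\qquad\int_D\delta\,V_\xi^2\lesssim h^{d+3},\qquad|\nabla V_\xi((1-h)\xi)|\gtrsim1 .$$
*Moreover, $|\nabla V_\xi((1-h)\xi')|\lesssim\sqrt h$ whenever $\xi'\in\partial D$ and $|\xi-\xi'|\ge\sqrt h$.*

*Proof.* Let $\nu$ be the unit vector in the direction of $b(\xi)^{-1}\xi$. The function
$$\Phi(y)=\big(|y|^2-d(\nu\cdot y)^2\big)|y|^{-d-2}$$
is harmonic away from $0$ and homogeneous of degree $-d$. Put $z=(1+h)\xi$ and
$$V^0(x)=h\,\Phi\big(b(\xi)^{-1}(x-z)/h\big).$$
Then $a(\xi):\nabla^2V^0=0$ and
$$|\nabla^jV^0(x)|\le C_j\,h^{d+1}|x-z|^{-d-j}. \tag{6}$$
On $D$ we have $|x-z|\ge h+\delta(x)$. Therefore $\|V^0\|_{C^{s+1}}\lesssim h^{-s}$ and, since $d\ge2$,
$$\int_D\delta\,(V^0)^2\lesssim h^{2d+2}\int_{|y|\ge h}|y|^{1-2d}\,dy\lesssim h^{d+3}.$$
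As $\Phi(-\nu)=1-d\ne0$, Euler's identity for homogeneous functions gives $|\nabla V^0((1-h)\xi)|\gtrsim1$.

It remains to correct the error
$$F=\mathcal L_{f_0}V^0=\tfrac12(a-a(\xi)):\nabla^2V^0+f_0\cdot\nabla V^0.$$
Since $|x-\xi|\le2|x-z|$, (6) gives $|F|\lesssim h^{d+1}|x-z|^{-d-1}$. Let $\mathcal L_{f_0}V^1=-F$ with $V^1=0$ on $\partial D$. Schauder and $W^{2,2d}$ estimates give
$$\|V^1\|_{C^{s+1}}\lesssim\|F\|_{C^{s-1}}\lesssim h^{-s},\qquad\|V^1\|_{C^1}\lesssim\|F\|_{L^{2d}}\lesssim\sqrt h .$$

We bound $\|V^1\|_{L^2}$ by duality. Solve $\mathcal L_{f_0}^*\zeta=V^1$ with zero boundary values, so that $\|\zeta\|_{W^{2,2}}\lesssim\|V^1\|_{L^2}$. Consider the sphere $\{\delta=t\}$, $t\le1/2$. The trace inequality for $\nabla\zeta$, integrated from the boundary, bounds the $L^2$ norm of $\zeta$ on this sphere by $Ct\|\zeta\|_{W^{2,2}}$. The $L^2$ norm of $F$ on it is $\lesssim h^{d+1}(h+t)^{-(d+3)/2}$. On $D_{1/2}$ we have $|F|\lesssim h^{d+1}$. Hence
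$$\|V^1\|_{L^2}^2=-\int F\zeta\lesssim h^{d+1}\Big(1+\int_0^{1/2}\frac{t\,dt}{(h+t)^{(d+3)/2}}\Big)\|V^1\|_{L^2}\lesssim h^{(d+3)/2}\|V^1\|_{L^2}.$$
For small $h_0$, the function $V_\xi=V^0+V^1$ has all the stated properties. ∎

Apply Proposition III.1 to $H=1+\eta V_\xi$, with $0<\eta\le\alpha h^s$. We obtain $f_\xi\in\mathcal F$ with
$$|f_\xi-f_0|((1-h)\xi)\gtrsim\eta,\qquad\mathrm{KL}(\mathbf Q_{f_\xi}\|\mathbf Q_{f_0})\lesssim\eta^2h^{d+3}. \tag{7}$$

*Proof of the lower bounds in Theorem II.3.* Take $h=(\log n/n)^{1/(2s+d+3)}$ and $\eta=\alpha h^s$. Choose $m\gtrsim h^{-(d-1)/2}$ points $\xi$ at mutual distance at least $\sqrt h$. By (7) and the last claim of Proposition III.2, the drifts $f_\xi$ and $f_0$ are pairwise $c\eta$ apart for large $n$. Also $n\,\mathrm{KL}\lesssim\alpha^2\log n$ and $\log m\gtrsim\log n$. The second testing bound applies.

For stopped paths, take $h=(\log n/n)^{1/(2s+d+1)}$. Choose $m\gtrsim h^{1-d}$ smooth bumps $w$ of height $\alpha h^s$ and $C^s$ norm $\lesssim\alpha$, supported in disjoint balls of radius $h/2$ centred on $\{\delta=h\}$. By Lemma II.2(a), the expected occupation density before $\tau$ is $\lesssim\delta$. Girsanov's theorem gives
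$$\mathrm{KL}(\mathbf P_{f_0+w}\|\mathbf P_{f_0})\lesssim\int\delta|w|^2\lesssim\alpha^2h^{2s+d+1},$$
and the same testing bound applies. ∎

**Remark III.3.** Counting the discarded paths does not help. Suppose that $n$ paths are launched, all initial states are recorded, and only the non-exiting paths are kept. For the drifts $f=f_\xi$, the likelihood ratio is $Y$ on survival. On exit it is $(1-u_f)/(1-u_{f_0})$, evaluated at $(T,X_0)$. The strong maximum principle gives $1-u_{f_0}(T,\cdot)\gtrsim1$, and Jensen's inequality gives $(u_f-u_{f_0})^2(T,x)\le\mathbf E^x_{f_0}[(Y-1)^2;\tau>T]$. Thus the $\chi^2$ divergence still obeys the bound in (4), and the lower bound for $\mathcal R_0$ persists. □

### C. The Lower Bound at a Given Distance from the Boundary

*Proof of the lower bound in Theorem II.4.* We treat the two terms of $r_\rho$ separately. If $\bar\rho>h_0$, the second term follows from (5). Otherwise, use (7) with $h=\bar\rho$ and $\eta=\alpha(n\bar\rho^{\,d+3})^{-1/2}\le\alpha h^s$, and apply the first testing bound.

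For the first term, put $h=(nT\bar\rho^{\,2})^{-1/(2s+d)}\le\bar\rho$ and choose $x_0$ with $\delta(x_0)=\bar\rho$. Let $w$ be a bump supported in $B(x_0,h/2)$, with $|w|\le|w(x_0)|=\alpha h^s$ and $\|w\|_{C^s}\lesssim\alpha$. Consider $f=f_0+\theta w$ for $0\le\theta\le1$. The Girsanov exponent is quadratic in $\theta$ and has all exponential moments, so we may differentiate the conditioned likelihood. By (1), the Fisher information is
$$\mathcal I(\theta)=\operatorname{Var}_{\mathbf Q_f}\Big(\int_0^T(b^{-1}w)(X_t)\cdot dW_t+\int_0^TF_t\,dt\Big),\qquad F_t=w(X_t)\cdot\nabla\ell_f(T-t,X_t).$$
By Lemma II.2(c), the stochastic integral has variance $\lesssim\alpha^2T\bar\rho^{\,2}h^{2s+d}=\alpha^2/n$. Lemma II.2(b) and (c) also give
$$|F_t|\lesssim\alpha h^s/\bar\rho,\qquad\mathbf E\int_0^T|F_t|\,dt\lesssim\alpha T\bar\rho\,h^{s+d}.$$

Let $B$ be the closed ball with centre $x_0$ and radius $\bar\rho/2$. Start the conditioned process from $x\in B$ with time $t$ remaining. By (2) and Lemma II.2(a), its probability of lying in $B$ after time $t'\le t\wedge1$ is
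$$\int_Bp_{t'}(x,y)\frac{u_f(t-t',y)}{u_f(t,x)}\,dy\lesssim\Big(\frac{\bar\rho}{\sqrt{t'}}\Big)^{d+2}\Big(1+\frac{\sqrt{t'}}{\bar\rho}\Big).$$
This probability is also at most $1$, so its integral in $t'$ is $\lesssim\bar\rho^{\,2}$. By the strong Markov property, the expected time spent in $B$ during any interval of length at most one is $\lesssim\bar\rho^{\,2}$, from any starting state.

Put $G_t(x)=\mathbf E[\int_t^TF_{t'}\,dt'\mid X_t=x]$. By Lemma II.2(c), each transition over a unit of time has density $\gtrsim\delta^2$, and so contracts oscillations by a fixed factor. Splitting $[t,T]$ into unit intervals and summing a geometric series gives $\operatorname{osc}G_t\lesssim\alpha h^s\bar\rho$. Therefore
$$\operatorname{Var}\int_0^TF_t\,dt=2\int_0^T\operatorname{Cov}(F_t,G_t(X_t))\,dt\lesssim\alpha^2T\bar\rho^{\,2}h^{2s+d}=\alpha^2/n .$$
The squared Hellinger distance between the samples at $\theta=0$ and $\theta=1$ is at most $\frac n4\sup_\theta\mathcal I(\theta)\lesssim\alpha^2$. Since $x_0\in D_\rho$, the first testing bound gives $\mathcal R_\rho\gtrsim h^s$. ∎

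## IV. DATA-DRIVEN ALGORITHM

The estimator fits the conditioned equation (1) by making local residuals small, in the manner of multiresolution regression [17]. Let $X^1,\dots,X^n$ be the observed paths. A *cell* is a set $\mathcal C=J\times B$, with $J$ a time interval and $B\subset D$, together with a tolerance $\eta_{\mathcal C}>0$. Define
$$A_{\mathcal C}=\sum_i\int_J\mathbf 1_B(X^i_t)\,dt,\qquad R_{\mathcal C}(g)=\frac1{A_{\mathcal C}}\sum_i\int_J\mathbf 1_B(X^i_t)\big(dX^i_t-\beta_g(T-t,X^i_t)\,dt\big),$$
with $R_{\mathcal C}=0$ if $A_{\mathcal C}=0$. For a finite family of cells, set
$$\hat f\in\arg\min_{g\in\mathcal F}\ \max_{\mathcal C}\ |R_{\mathcal C}(g)|/\eta_{\mathcal C}. \tag{8}$$
The class $\mathcal F$ is compact in the uniform norm, and the criterion is continuous by Girsanov's theorem and (3). A measurable minimiser therefore exists.

Below, $\kappa\le1/4$ is a small constant. All covers are chosen with cardinality polynomial in $n$.

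*A. Cells for the uniform error.* Let $h=(\log n/n)^{1/(2s+d+3)}$. Cover $D_h$ by balls $B(y,\kappa h)$ with $y\in D_h$. Use $J=[T-\kappa h^2,T]$ and tolerance $h^s$. Only the last moments of each path are used, because the conditioning has little effect there.

For stopped paths, use the same construction with $h=(\log n/n)^{1/(2s+d+1)}$, $J=[1/2,1]$, and $g$ in place of $\beta_g$.

*B. Cells that use the horizon.* Put $N=n/\log^3n$, $h_*=N^{-1/(2s+d+3)}$, $\varrho=\max\{\delta,h_*\}$, and
$$r(x)=(NT\varrho(x)^2)^{-\frac{s}{2s+d}}+(N\varrho(x)^{d+3})^{-\frac12},\qquad h(x)=(r(x)/2)^{1/s}.$$
We use two kinds of cell, both with tolerance $r(y)$.

- *Middle cells.* Divide $I=[T/3,2T/3]$ into $\lceil\kappa^{-1}\log^2n\rceil$ equal intervals. Pair each with every member of a cover of $D$ by sets $B(y,\kappa h(y))\cap D$, $y\in D$.
- *Terminal cells.* Cover $D_{h_*}$ by balls $B(y,\kappa\delta(y))$ with $y\in D_{h_*}$. Pair each with $J=[T-\delta(y)^2/\log^2n,\,T]$.

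The middle cells determine the fine structure of the drift. The terminal cells determine the slowly varying part that Doob transforms leave free. The Appendix shows that family A attains the upper bounds of Theorem II.3, and family B those of Theorems II.4 and II.5.

## V. EXAMPLES

### A. Ornstein–Uhlenbeck Process

Let $a=\sigma^2\mathrm{Id}$ and $f_0(x)=\mu x$ with $\mu<0$. The function $H=\exp(-\mu|x|^2/\sigma^2)$ satisfies $\mathcal L_{f_0}H=|\mu|d\,H$, and Proposition III.1 gives $f(x)=-\mu x$. This recovers the known fact that the stable and the unstable process have the same bridges. Their Dirichlet spectra differ by $|\mu|d$, yet all the evidence that separates them lies in the two end points of each non-exiting path. Theorems II.3–II.5 hold around $f_0$, with constants depending on $\mu$ and $\sigma$. Stability therefore changes the constants but not the exponents.

### B. Planar Brownian Motion

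Let $d=2$, $a=\mathrm{Id}$, $f_0=0$ and $H=1+\eta k^{-1}\operatorname{Re}(x_1+ix_2)^k$, with an integer $k\ge1$ and $0<\eta\le1/2$. The new drift has size $\asymp\eta|x|^{k-1}$. For one stopped path, the divergence is $\asymp\int\delta|f|^2\asymp\eta^2k^{-2}$. For one non-exiting path of any length $T\ge1$, it is $\lesssim\eta^2k^{-4}$ by (4). These two powers of $k$ correspond to the change from $d+1$ to $d+3$ in Theorem II.3.

## VI. CONCLUSION

For a nondegenerate diffusion in a ball with known noise and continuous observation, the Koopman generator can be learned from non-exiting paths alone. The optimal uniform rate is polynomially slower than with stopped paths and does not depend on the horizon. In the interior and for the leading eigenvalue, the error cannot fall below order $n^{-1/2}$.

The interior bounds match up to a factor $(\log n)^{3/2}$, and the eigenvalue bound is matched to the same precision only for $T\ge n^{d/(2s)}$. The estimator uses the known smoothness class. We make no claim about its computational cost.

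## APPENDIX: ERROR ANALYSIS FOR SECTION IV

Write $g=\hat f$ and
$$w=f-g,\qquad v=\ell_f-\ell_g,\qquad q=\beta_f-\beta_g=w+a\nabla v .$$
For stopped paths, put $q=w$. Constants without the subscript $\kappa$ do not depend on $\kappa$ until it has been fixed.

### A. Three Lemmas

Let $\langle q\rangle_{\mathcal C}$ be the average of $q(T-t,X^i_t)$ over the time that the paths spend in $\mathcal C$.

**Lemma A.1.** *For each family in Section IV and $n\ge n_\kappa$, the following holds with probability at least $1-1/n$: every cell has $A_{\mathcal C}>0$ and $|\langle q\rangle_{\mathcal C}|\le C_\kappa\eta_{\mathcal C}$.*

*Proof.* For $t\in J$, Lemma II.2 bounds the probability of $\{X_t\in B\}$ below by a number $\pi$, namely

- $\pi=c_\kappa h^{d+1}$ in family A, for both experiments;
- $\pi=c_\kappa h(y)^d\varrho(y)^2$ for middle cells;
- $\pi=c_\kappa\delta(y)^{d+1}$ for terminal cells.

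For middle cells we used that $h(y)\le h_*$, and that $h(y)\asymp h_*$ when $\delta(y)\le h_*$. Their bound also holds conditionally on the path up to time $t-1/4$. In every case, substitution gives
$$n|J|\pi\,\eta_{\mathcal C}^2\ge c_\kappa\log n. \tag{9}$$

If $|J|\le1$, treat $J$ as one block. Otherwise the cell is a middle cell. We then split $J$ into equal blocks of length between $1/2$ and $1$, and keep the odd-numbered ones. Use $e^{-x}\le1-x/2$ on $[0,1]$ and condition successively on the kept blocks. This gives $\mathbf Ee^{-A_{\mathcal C}}\le e^{-2A_0}$, where $A_0=n|J|\pi/8$. Thus $A_{\mathcal C}<A_0$ has probability at most $e^{-A_0}$.

By (1), or the original SDE for stopped paths, each coordinate of $A_{\mathcal C}R_{\mathcal C}(f)$ is the final value of a continuous martingale with quadratic variation $\lesssim A_{\mathcal C}$. The exponential martingale inequality gives
$$\Pr\big(A_{\mathcal C}\ge A_0,\ |R_{\mathcal C}(f)|>x\big)\le2d\,e^{-cx^2A_0}.$$
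Take $x=C_\kappa\eta_{\mathcal C}$. The tolerances tend to zero uniformly, so (9) allows a union bound over polynomially many cells, for both failure events. With probability at least $1-1/n$, all $A_{\mathcal C}$ are positive and the criterion in (8) is at most $C_\kappa$ at $f$, and hence at $g$. Finally, $\langle q\rangle_{\mathcal C}=R_{\mathcal C}(g)-R_{\mathcal C}(f)$. ∎

We work on this event from now on. Its complement adds $O(1/n)$ to each risk.

**Lemma A.2.** *Let $\|\varphi\|_{C^s}\lesssim1$, $x\in\overline D$ and $0<h\le1/8$. Then*
$$|\varphi(x)|+h|\nabla\varphi(x)|\lesssim h^s+\sup\{|\varphi(y)|:\delta(y)\ge h+\tfrac34\delta(x)\}.$$

*Proof.* The ball $B((1-2h)x,h)$ lies in the stated set and within distance $3h$ of $x$. On this ball, $\varphi$ differs from its Taylor polynomial at $x$ by $O(h^s)$. Rescale by $h$ and use the equivalence of norms on polynomials of degree at most $\lfloor s\rfloor$. ∎

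**Lemma A.3.** *For $t\in I$ we have $\|q(t,\cdot)\|_{C^s}\lesssim1$ and*
$$T|\partial_tq(t,x)|\lesssim(\log n)^2\Big(\sup_I|q(\cdot,x)|+1/n\Big).$$

*Proof.* Put $S_t=e^{\lambda_ft}\mathcal K_t$ and $\mathcal G=\mathcal L_f+\lambda_f$, acting on $L^2(D)$. The Markov kernel $e^{\lambda_ft}p_t(x,y)\phi(y)/\phi(x)$ is $\asymp\delta(y)^2$ at $t=1$. Apply Doeblin's theorem for time $t-1$, followed by one more step. This shows that the kernel is within $Ce^{-ct}\delta(y)^2$ of its invariant density. Hence, for a bounded function $\psi$,
$$e^{\lambda_ft}p_t(x,y)=\phi(x)\psi(y)+O(e^{-ct}),\qquad t\ge1. \tag{10}$$

The forms of the operators $\mathcal L_f$ are uniformly sectorial after a fixed shift, so $\|\mathcal GS_t\|\lesssim1/t$ for $t\le2$. Since $\mathcal G\phi=0$, (10) and $\mathcal GS_t=\mathcal GS_1S_{t-1}$ extend this bound to all $t>0$. Consequently
$$\|\mathcal G^kS_t\|=\|(\mathcal GS_{t/k})^k\|\le(Ck/t)^k.$$

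By (2) and Schauder estimates, $S_{1/6}$ maps $L^2$ boundedly into the functions in $C^{s+2}$ that vanish on $\partial D$. Division by $1-|x|^2$ maps these boundedly into $C^{s+1}$. Thus $Z_f(t)=S_t1/(1-|x|^2)$ extends to a bounded holomorphic $C^{s+1}$-valued function on the complex $cT$-neighbourhood of $I$. On $I$ we have $Z_f\asymp1$, so $|Z_f|\gtrsim1$ on this neighbourhood after reducing $c$.

The same holds for $Z_g$. Therefore $q=w+a(\nabla Z_f/Z_f-\nabla Z_g/Z_g)$ is bounded and holomorphic there, with values in $C^s$. Rescale $I$ to $[-1,1]$. By Bernstein's theorem, $q(\cdot,x)$ is within $Ce^{-ck}$ in $C^1[-1,1]$ of a polynomial $P$ of degree at most $k$. Apply Markov's inequality $\|P'\|_\infty\le k^2\|P\|_\infty$ with $k=\lceil C\log n\rceil$. ∎

### B. Upper Bounds in Theorem II.3

Use family A. We first show that on every cell
$$|q-w|\lesssim\sqrt\kappa\,\|w\|_\infty. \tag{11}$$
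This is trivial for stopped paths. For non-exiting paths, let $t\le\kappa h^2$ be the remaining time and put $U=u_f-u_g$. Then $U$ has zero initial values and
$$(\partial_t-\mathcal L_f)U=w\cdot\nabla u_g.$$
Girsanov's theorem and Pinsker's inequality give $|U|\lesssim\sqrt\kappa\,h\|w\|_\infty$. On $D_{h/2}$, Lemma II.2 gives $u_f\asymp1$ and $|\nabla u_g|\le|\nabla\ell_g|\lesssim\sqrt\kappa/h$. By (3) with $R=h/4$, we get $|\nabla U|\lesssim\sqrt\kappa\|w\|_\infty$ on $D_{3h/4}$. Now (11) follows from $\nabla v=(\nabla U-U\nabla\ell_g)/u_f$.

By Lemma A.2, the oscillation of $w$ on a cell is $\lesssim\kappa(h^s+\|w\|_\infty)$. With Lemma A.1 and (11), this gives
$$\sup_{D_h}|w|\le C_\kappa h^s+C\sqrt\kappa\,\|w\|_\infty .$$
Lemma A.2 also gives $\|w\|_\infty\lesssim h^s+\sup_{D_h}|w|$. Fixing $\kappa$ small enough, we conclude that $\|w\|_\infty\lesssim h^s$. ∎

### C. Upper Bounds in Theorems II.4 and II.5

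Use family B. We have $n^{-1/2}\le r\le2h_*^s$, and $r\ge h_*^s$ outside $D_{h_*}$. Also $r(x)\lesssim r(y)$ whenever $\varrho(x)\gtrsim\varrho(y)$. On each cell, $r$ and $h$ are therefore comparable to their values at the centre.

*Step 1: the conditioned drifts agree in the middle of the horizon.* Let $S=\sup_{I\times D}|q|/r$, which is finite. Lemmas A.2 and A.3 give, for $t\in I$,
$$h(x)|\nabla q(t,x)|+T(\log n)^{-2}|\partial_tq(t,x)|\lesssim(S+1)\,r(x).$$
The oscillation of $q(T-t,x)$ on a middle cell is thus $\lesssim\kappa(S+1)r(y)$. Since $I$ is invariant under $t\mapsto T-t$, Lemma A.1 gives $S\le C_\kappa+C\kappa S$. For small $\kappa$,
$$|q|\le C_\kappa r\quad\text{on }I\times D. \tag{12}$$

*Step 2: the remaining error varies slowly.* Fix $y\in D_{h_*}$ and write $\delta_0=\delta(y)$. Put
$$B'=B(y,\delta_0/2),\qquad K=\sup_{B'}|w|+\sup_{I\times B'}|q|.$$
Then $|\nabla v|\lesssim K$ on $I\times B'$. Subtracting the equations for $\ell_f$ and $\ell_g$ gives
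$$\partial_tv-\tfrac12a:\nabla^2v=\big(g+\tfrac12a\nabla(\ell_f+\ell_g)\big)\cdot\nabla v+w\cdot\nabla\ell_f .$$
By Lemma II.2(b), the right side is $O(K/\delta_0)$ on $I\times B'$.

Let a bar denote the time average over $I$, and put
$$\omega=\overline{\partial_tv}=\frac3T\big(v(2T/3,\cdot)-v(T/3,\cdot)\big).$$
Since $|\nabla\omega|\lesssim K$, we have $\frac12a:\nabla^2\bar v=\omega(y)+O(K/\delta_0)$ on $B'$. Integration by parts shows that the integral of the left side over $B'$ is $O(K\delta_0^{d-1})$. Hence
$$|\omega(y)|\lesssim K/\delta_0,\qquad|a:\nabla^2\bar v|\lesssim K/\delta_0\ \text{ on }B'. \tag{13}$$

Apply the interior $W^{2,2d}$ estimate and Morrey's inequality to $\bar v-\bar v(y)$. They bound the $C^{1/2}$ seminorm of $\nabla\bar v$ on $B(y,\delta_0/4)$ by $CK\delta_0^{-1/2}$. Since $w=\bar q-a\nabla\bar v$, (12) yields
$$\operatorname*{osc}_{B(y,\kappa\delta_0)}w\le C_\kappa r(y)+C\sqrt\kappa\,\sup_{B'}|w|. \tag{14}$$

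*Step 3: the terminal cells fix the local averages.* On a terminal cell, Lemma II.2(b) gives $|q-w|\lesssim h_*^{-1}e^{-c\log^2n}\lesssim r(y)$. By Lemma A.1, an average of $w$ over the cell is at most $C_\kappa r(y)$ in norm. Put $S'=\sup_D|w|/r$. Then (14) gives
$$|w|\le(C_\kappa+C\sqrt\kappa\,S')\,r\quad\text{on }D_{h_*}.$$
Lemma A.2 with $h=h_*$ extends this bound to $\overline D$, with larger constants. Fixing $\kappa$ small enough gives $S'\lesssim1$. On $D_\rho$ we have $\varrho\ge\bar\rho$, so $r\le(\log n)^{3/2}r_\rho(n,T)$ there. This proves Theorem II.4.

*Step 4: the leading eigenvalue.* Suppose that $T\ge n^{d/(2s)}$, and take $y=0$ in Step 2. Steps 1 and 3 give $K\lesssim r(0)$, so $|\omega(0)|\lesssim r(0)$ by (13). By (10), applied to $f$ and to $g$,
$$\omega(0)=\lambda_g-\lambda_f+O(e^{-cT}).$$
Both $r(0)$ and $e^{-cT}$ are $\lesssim(\log n)^{3/2}n^{-1/2}$. Hence $\hat\lambda=\lambda_{\hat f}$ attains the bound in Theorem II.5. ∎
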